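# Step-Size Thresholds for Sum Power Iterative Water-Filling in Multi-Antenna Gaussian Broadcast Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This correspondence studies how much averaging sum power iterative water-filling needs in order to find the sum capacity of a Gaussian broadcast channel (BC) with $K\ge2$ receivers, $M\ge2$ transmit antennas, and $N$ antennas per receiver. The algorithm is known to converge when each iteration moves a fraction $1/K$ of the way to the water-filling solution. We ask which fixed steps $\alpha\in(0,1]$ converge for every channel and every starting point. For $N=1$, these are exactly the steps below $1/\lfloor K/2\rfloor+1/\lceil K/2\rceil\approx4/K$. For $N\ge2$, they are exactly the steps below $2/K$, provided that one of $K,M,N$ equals two. When all three exceed two, steps of $2/K$ or more can fail, steps up to $2/(K+1)$ always converge, and every $\alpha<2/K$ converges if the initial rate is less than $(2-\alpha K)^2/2$ nats from capacity. It follows that the algorithm without averaging always converges if and only if $N=1$ and $K\le3$. We also give a variable step that converges on every channel. For almost every channel with $N=1$, it converges linearly, with an asymptotic rate bound that depends only on the active users.**

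***Index Terms*—Broadcast channel, iterative water-filling, multiple-access channel (MAC), multiple-input multiple-output (MIMO) systems, step size, sum capacity.**

## I. Introduction

The sum capacity of the multiple-antenna Gaussian BC is achieved by dirty-paper coding [2]–[5]. By uplink–downlink duality, it is the value of the convex problem

$$C=\max_{Q_i\succeq0,\ \sum_i\operatorname{Tr}Q_i\le P}\ \log\Big|I+\sum_{i=1}^KH_i^\dagger Q_iH_i\Big|. \tag{1}$$

Building on the algorithm of Yu, Rhee, Boyd, and Cioffi for individual power constraints [6], Jindal, Rhee, Vishwanath, Jafar, and Goldsmith [1] proposed to solve (1) by letting all users water-fill at once with a common water level. They analyzed this iteration for two users [1, Th. 1] and observed that it can oscillate for more. They then proved convergence for every $K$ when the new covariances are averaged with the old ones using the weight, or *step*, $1/K$ [1, Th. 3]. He and Zhao later revisited the convergence proofs [7].

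The step $1/K$ is widely regarded as conservative, and several ways around it have been proposed. Böhnke *et al.* [8] sped up the hybrid scheme of [1]. Scutari *et al.* [9] analyzed parallel best responses with diminishing steps, or with constant steps limited by constants of the instance. Yang and Pesavento [10] used a line search. Convergence rates are known for sequential water-filling [11] and for other first-order methods applied to log-determinant objectives [12], [13]. To our knowledge, however, $1/K$ is still the largest fixed step proved to work for all channels, and the largest possible step has not been identified.

In this correspondence, we study the threshold

$$\alpha^*\triangleq\begin{cases}\dfrac1{\lfloor K/2\rfloor}+\dfrac1{\lceil K/2\rceil},&N=1\\[3mm] \dfrac2K,&N\ge2.\end{cases} \tag{2}$$

For $K,M\ge2$, we show that every step $\alpha\ge\alpha^*$ oscillates on some channel. Every step $\alpha<\alpha^*$ converges on all channels and from all starting points if $\min(K,M,N)\le2$. This extends the range in [1, Th. 3] by a factor of two, or about four for single-antenna receivers, and no further extension is possible. For $K,M,N\ge3$, we determine the threshold to within a factor $1+1/K$, and we determine it exactly for starting points near capacity. Global convergence in the remaining narrow interval is left open.

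Thresholds of order $1/K$ are familiar from linear models, such as Jacobi overrelaxation [14] and Cournot adjustment [15], [16]. Linearization, however, gives only local information about water-filling. Our main tool is a global inequality that bounds the admissible step in terms of the numbers of modes that gain and lose power. The same inequality leads to a variable step that is governed by the number of active modes.

The system model is given in Section II and the algorithm in Section III. Convergence is proved for channels of rank at most two in Section IV, and for arbitrary antenna numbers in Section V. Section VI gives the converse, and Section VII the variable step. Sections VIII–X contain a complexity analysis, numerical values, and conclusions.

## II. System Model

The transmitter has $M\ge2$ antennas, and each of the $K\ge2$ receivers has $N\ge1$ antennas. The BC and its dual MAC are

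$$y_i=H_ix+n_i,\qquad y_{\rm MAC}=\sum_{i=1}^KH_i^\dagger x_i+n. \tag{3}$$

The matrices $H_i\in\mathbb C^{N\times M}$ are fixed, known, and not all zero. The noise is white Gaussian with unit variance, and the total power is $P>0$. Uplink covariances can be converted into downlink covariances with the same rates [3], so we work only with (1).

Let $\mathcal Q$ be the feasible set of (1). For $Q=(Q_1,\dots,Q_K)\in\mathcal Q$, define

$$Z=I+\sum_iH_i^\dagger Q_iH_i,\qquad f(Q)=\log|Z|,\qquad\Delta(Q)=C-f(Q).$$

*Notation:* Logarithms are natural, $|\cdot|$ is the determinant, and $\preceq$ is the semidefinite order. We will often use the inequality

$$\frac{|U+Y|}{|U|}\ge\frac{|V+Y|}{|V|}\qquad\text{for }0\prec U\preceq V,\ Y\succeq0. \tag{4}$$

It holds because the left side equals $|I+Y^{1/2}U^{-1}Y^{1/2}|$.

## III. Iterative Water-Filling With a General Step

Fix $\alpha\in(0,1]$ and $Q^{(0)}\in\mathcal Q$. With $Q=Q^{(n)}$, one iteration consists of the following.

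1) Form the effective channels $G_i=H_i(Z-H_i^\dagger Q_iH_i)^{-1/2}$.

2) Water-fill over all of them with total power $P$:

$$S=S(Q)=\arg\max_{S'\in\mathcal Q}\sum_i\log|I+G_i^\dagger S_i'G_i|.$$

3) Set $Q^{(n+1)}=(1-\alpha)Q+\alpha S$.

The choice $\alpha=1$ is the original algorithm of [1], and $\alpha=1/K$ is its Algorithm 2. The maximizer in step 2 is unique [1, App. II], so by compactness $S(Q)$ is continuous in $Q$. Up to a term independent of $S'$, the objective in step 2 is

$$\sum_i\log\big|Z+H_i^\dagger(S_i'-Q_i)H_i\big|. \tag{5}$$

Write $\Delta_n=\Delta(Q^{(n)})$. We call $\alpha$ *universal* for $(K,M,N)$ if $\Delta_n\to0$ for every channel of these dimensions, every $P$, and every $Q^{(0)}\in\mathcal Q$.

To analyze one iteration, define

$$X_i=Z^{-1/2}H_i^\dagger Q_iH_iZ^{-1/2},\qquad D_i=Z^{-1/2}H_i^\dagger(S_i-Q_i)H_iZ^{-1/2}.$$

Since $D_i\succeq-X_i$ and $\sum_iX_i=I-Z^{-1}\prec I$, we have

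$$D_i\succ-I,\qquad\sum_iD_i\succ-I. \tag{6}$$

Let

$$\delta=\sum_i\log|I+D_i|,\qquad R(t)=\log\Big|I+t\sum_iD_i\Big|.$$

Thus $\delta\ge0$ is the amount by which water-filling increases (5). The function $R$ is defined and concave on the interval of $t\ge0$ for which its matrix is positive definite. For $t\le1$, $R(t)$ is the change in sum rate produced by the step $t$.

*Lemma 1:* At every $Q\in\mathcal Q$,

$$\sum_i\operatorname{Tr}\big[D_i(I+D_i)^{-1}\big]\ge0, \tag{7}$$

$$\Delta\ge R(1/K)\ge\delta/K, \tag{8}$$

$$\delta\ge\frac{\Delta^2}{4M+2\Delta}. \tag{9}$$

*Proof:* By the optimality of $S$, the function $\sum_i\log|I+tD_i|$ attains its maximum over $[0,1]$ at $t=1$. Its derivative there is the left side of (7). The first inequality in (8) holds because no feasible point exceeds capacity. The second is the concavity argument of [1, Th. 3]. Inequality (9) is proved in Appendix I. □

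*Lemma 2:* Let $\gamma>\max(\alpha,1/K)$. If $R(\gamma)$ is defined and nonnegative at $Q^{(n)}$, then

$$\Delta_{n+1}\le\Delta_n-\frac{\eta\,\Delta_n^2}{4M+2\Delta_n},\qquad\eta\triangleq\min\Big\{\alpha,\frac{\gamma-\alpha}{K\gamma-1}\Big\}. \tag{10}$$

If this holds for all $n$, then $\Delta_n$ decreases to zero.

*Proof:* We have $R(0)=0$, $R(1/K)\ge\delta/K$, and $R(\gamma)\ge0$. Concavity gives $R(\alpha)\ge\eta\delta$, and (9) then gives (10). A positive limit of $\Delta_n$ would contradict (10). □

It therefore suffices to find a large $\gamma$ at which the rate does not decrease.

## IV. Channels of Rank One or Two

The next lemma holds for all antenna numbers. It shows that a safe step can be read from the signs of the eigenvalues of the $D_i$.

*Lemma 3:* Suppose that $D_1,\dots,D_K$ have in total $p$ positive and $r$ negative eigenvalues, counted with multiplicity. If $r\ge1$, then $p\ge1$. Let $\gamma>0$, and if $r\ge1$ assume that $\gamma\le1/p+1/r$. Then $R$ is defined on $[0,\gamma]$, and on this interval

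$$R(t)\ge\log\big(1+t(1-t/\gamma)\,\delta\big). \tag{11}$$

*Proof:* Denote the nonzero eigenvalues by $a_1,\dots,a_p$ and $-b_1,\dots,-b_r$. By (6), $0<b_j<1$. Put $A=\sum_ja_j$ and $B=\sum_jb_j$. Since $\log(1+x)\le x$, we have $A-B\ge\delta$.

Suppose that $r\ge1$. Inequality (7) reads

$$\sum_j\frac{a_j}{1+a_j}\ge\sum_j\frac{b_j}{1-b_j},$$

so $p\ge1$. The function $x/(1+x)$ is concave and $x/(1-x)$ is convex. Applying Jensen's inequality to both sides gives

$$\frac1{1/A+1/p}\ge\frac1{1/B-1/r}.$$

Both denominators are positive, and hence

$$\frac1B-\frac1A\ge\frac1p+\frac1r\ge\gamma.$$

It follows that

$$\gamma B<1,\qquad AB\le(A-B)/\gamma. \tag{12}$$

If $r=0$, then $B=0$ and (12) holds trivially.

Split each $D_i$ into its positive and negative parts. This gives $\sum_iD_i=D^+-D^-$ with $D^\pm\succeq0$, $\operatorname{Tr}D^+=A$, and $\operatorname{Tr}D^-=B$. For $t\le\gamma$, (12) shows that $0\prec I-tD^-\preceq I$, so $R(t)$ is defined. By (4),

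$$\begin{aligned}|I-tD^-+tD^+|&\ge|I-tD^-|\,|I+tD^+|\\&\ge(1-tB)(1+tA)\\&=1+t(A-B)-t^2AB\\&\ge1+t(1-t/\gamma)(A-B),\end{aligned}$$

where the last line uses (12). Since $A-B\ge\delta$, this proves (11). □

*Theorem 1:* If $\min(M,N)\le2$, every step $\alpha\in(0,1]$ with $\alpha<\alpha^*$ is universal, and the sum rate is nondecreasing along the iterations.

*Proof:* Let $L=\min(M,N)$. Each $D_i$ has rank at most $L$, so $p+r\le KL$. When $r\ge1$, this implies

$$\frac1p+\frac1r\ge\frac1{\lfloor KL/2\rfloor}+\frac1{\lceil KL/2\rceil}=\alpha^*.$$

Lemma 3 therefore gives $R(\alpha^*)\ge0$ at every $Q$. Apply Lemma 2 with $\gamma=\alpha^*$. □

For $N=1$ and $K=3$, we have $\alpha^*=3/2$. Three single-antenna users thus need no averaging at all.

## V. Arbitrary Numbers of Antennas

For larger ranks, counting eigenvalues is wasteful, and we work instead with the mean of the $D_i$. Let $\alpha_K$ be the root in $(0,1)$ of

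$$\log(1-a)+\frac{Ka}{K-1}=0. \tag{13}$$

The left side is concave, vanishes at $a=0$ with positive slope, and tends to $-\infty$ as $a\to1$. The root therefore exists and is unique. It satisfies

$$\frac2{K+1}<\alpha_K<\frac2K. \tag{14}$$

For the lower bound, use $\log y<(y-1/y)/2$ with $y=(K+1)/(K-1)$ to see that the left side of (13) is positive at $a=2/(K+1)$. For the upper bound, rewrite (13) as $\sum_{j\ge0}a^j/(j+1)=\sum_{j\ge0}K^{-j}$ and compare terms at $a=2/K$.

*Theorem 2:* Let $M$ and $N$ be arbitrary.

a) Every step $\alpha<\alpha_K$ is universal.

b) If $\alpha<2/K$ and $\Delta_0<(2-\alpha K)^2/2$, then $\Delta_n\to0$ on every channel.

In both cases the sum rate is nondecreasing.

*Proof:* Let $d_1,\dots,d_M$ be the eigenvalues of $\frac1K\sum_iD_i$. By (6), $d_j>-1/K$. The function $\operatorname{Tr}[D(I+D)^{-1}]=M-\operatorname{Tr}(I+D)^{-1}$ is concave in $D$, so (7) implies

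$$\sum_j\frac{d_j}{1+d_j}\ge0. \tag{15}$$

Take $\gamma\in(1/K,2/K)$ and put $c=\gamma K\in(1,2)$. By (15),

$$R(\gamma)=\sum_j\log(1+cd_j)\ge\sum_j\varphi(d_j),\qquad\varphi(d)\triangleq\log(1+cd)-\frac{cd}{1+d}.$$

For $d>-1/c$,

$$\varphi'(d)=\frac{c\,d\,(d+2-c)}{(1+cd)(1+d)^2}.$$

Thus $\varphi$ increases up to $c-2$, decreases on $[c-2,0]$ to $\varphi(0)=0$, and increases afterward. In particular, $\varphi\ge0$ on $[c-2,\infty)$.

For a), choose $\gamma=\alpha_K$. Equation (13) says that $\varphi(-1/K)=0$, so $\varphi\ge0$ on all of $[-1/K,\infty)$. Hence $R(\alpha_K)\ge0$ at every $Q$, and Lemma 2 applies.

For b), we may assume by a) that $\alpha\ge1/K$. Choose $\gamma\in(\alpha,2/K)$ with $\sqrt{2\Delta_0}\le2-\gamma K$. By (8) and (15),

$$\sum_j\Big[\log(1+d_j)-\frac{d_j}{1+d_j}\Big]\le R(1/K)\le\Delta.$$

Each summand is nonnegative. For $d_j<0$, it equals $\sum_{k\ge2}(1-1/k)(-d_j)^k\ge d_j^2/2$. Whenever $\Delta\le\Delta_0$, we therefore have $d_j\ge-\sqrt{2\Delta_0}\ge c-2$ for all $j$, and so $R(\gamma)\ge0$. By induction, (10) holds for every $n$. □

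Appendix II shows that $\alpha_K$ is the largest step for which the sum rate is nondecreasing on all channels with arbitrarily many antennas. Going beyond it globally requires a different monotone quantity. For two users, the expanded objective in the proof of [1, Th. 1] provides one.

*Theorem 3:* If $K=2$, every step $\alpha<1$ is universal for all $M$ and $N$.

*Proof:* Let $T$ denote one iteration, and let $\Phi(Q)$ be the maximum of (5). Both are continuous. With $W_i=Z+H_i^\dagger(S_i-Q_i)H_i$, we have $\Phi(Q)=\log|W_1|+\log|W_2|$.

In the water-filling problem at $T(Q)$, consider the feasible point $S'=\alpha Q+(1-\alpha)S$. The two matrices in (5) become $(1-\alpha)W_1+\alpha W_2$ and $\alpha W_1+(1-\alpha)W_2$. Concavity gives $\Phi(T(Q))\ge\Phi(Q)$. If equality holds, then $S'$ is the unique maximizer at $T(Q)$, and so

$$S(T(Q))-T(Q)=(1-2\alpha)\,(S(Q)-Q). \tag{16}$$

We finish with the standard invariance argument. The set $\Omega$ of limit points of $Q^{(n)}$ is compact and satisfies $T(\Omega)=\Omega$. Since $\Phi(Q^{(n)})$ converges, $\Phi$ is constant on $\Omega$, and (16) holds there. The maximum of $\|S(Q)-Q\|$ over $\Omega$ thus equals $|1-2\alpha|$ times itself, and must be zero. Hence $\delta=0$ on $\Omega$, and (9) gives $\Delta=0$ on $\Omega$. □

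## VI. Oscillation at and Above the Threshold

*Theorem 4:* Let $\alpha^*\le\alpha\le1$. For every $P$, there is a channel on which the algorithm has an orbit of period two whose sum rate is strictly below capacity. If $N=1$ and $\alpha>\alpha^*$, convergence fails on a nonempty open set of channels.

*Proof:* We use two groups of unit-gain modes, with $p$ modes on the first transmit antenna and $r$ on the second.

- If $N=1$, give $p=\lfloor K/2\rfloor$ users the channel $(1,0,0,\dots)$, and give the other $r=\lceil K/2\rceil$ users the channel $(0,1,0,\dots)$.
- If $N\ge2$, let every $H_i$ have ones in positions $(1,1)$ and $(2,2)$ and zeros elsewhere, so that $p=r=K$.

In both cases, $1/p+1/r=\alpha^*$.

Consider diagonal covariances that put power $x/p$ on each mode of the first group and $(P-x)/r$ on each mode of the second. The sum rate is $\log(1+x)+\log(1+P-x)$. The noise-plus-interference levels of the modes in the two groups are

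$$1+x-\frac xp\qquad\text{and}\qquad1+P-x-\frac{P-x}r.$$

Water-filling divides all the power equally among the first group if the first level plus $P/p$ does not exceed the second. This condition is

$$\alpha^*(P-x)\le P-2x. \tag{17}$$

By symmetry, all the power goes to the second group if

$$\alpha^*x\le2x-P. \tag{18}$$

Let $x_-=(1-\alpha)P/(2-\alpha)$ and $x_+=P/(2-\alpha)$. Both (17) at $x_-$ and (18) at $x_+$ reduce to $\alpha^*\le\alpha$. Moreover,

$$(1-\alpha)x_-+\alpha P=x_+,\qquad(1-\alpha)x_+=x_-.$$

The algorithm therefore alternates between $x_-$ and $x_+$. Both give a smaller rate than $x=P/2$.

Now let $N=1$ and $\alpha>\alpha^*$, so that (17) and (18) are strict. Near each point of the orbit, the set of users that receive water is constant. The iteration is thus smooth there, jointly in the channel and the scalar powers $q_i$.

On the channel above, the step from $x_-$ maps $q_i$ to $q_i+\alpha(P-x)/p$ in the first group, where $x$ is that group's total power. It maps $q_i$ to $(1-\alpha)q_i$ in the second group. Its Jacobian is block diagonal, with blocks $I-(\alpha/p)\mathbf 1\mathbf 1^T$ and $(1-\alpha)I$. The step from $x_+$ has the same form with the groups exchanged. The Jacobian of two steps therefore has spectral norm at most $1-\alpha$.

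Consequently, any sufficiently small closed ball about the first point of the orbit is mapped into itself by two steps, for all sufficiently close channels. By continuity, the ball and the set of channels can be chosen so that the sum rate on the ball stays bounded away from capacity. □

The failure for $N=1$ and $\alpha>\alpha^*$ thus has positive probability under independent Rayleigh fading, for suitable starting points. Combining Theorems 1, 3, and 4 gives the following.

*Corollary 1:* If $\min(K,M,N)\le2$, a step $\alpha\in(0,1]$ is universal if and only if $\alpha<\alpha^*$. For all $K,M\ge2$ and $N\ge1$, the step $\alpha=1$ is universal if and only if $N=1$ and $K\le3$.

This also clarifies [1, Th. 1]. The proof given there for $K=2$ concerns an expanded objective, and yields convergence for the average of two consecutive iterates. When $N\ge2$, the sum rate of the iterates themselves need not approach capacity.

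## VII. Alternative Algorithm

Theorem 4 forces every universal fixed step to be $O(1/K)$. Lemma 3 suggests a way around this, because the number of modes that gain power cannot exceed the number that receive water. We keep steps 1 and 2 and replace step 3 by the following.

3′) Count the modes that receive water, $k_n=\sum_i\operatorname{rank}S_i$, and update with the step

$$\alpha^{(n)}=\max\Big\{\frac1K,\frac1{2k_n}\Big\}.$$

To state the convergence rate for $N=1$, write $h_i=H_i^\dagger$ and $q_i=Q_i$. Let $Z_*$ be the optimal value of $Z$, which is unique by strict concavity. Put

$$v_i=h_i^\dagger Z_*^{-1}h_i,\qquad\mu=\max_iv_i,\qquad\mathcal A=\{i:v_i=\mu\}.$$

We call the users in $\mathcal A$ *active*, since only they can have power at an optimum. Let $\lambda$ be the least eigenvalue of the matrix

$$\big[\,|h_i^\dagger Z_*^{-1}h_j|^2/\mu^2\,\big]_{i,j\in\mathcal A},$$

where the bars here denote absolute value. Adding users with $v_i<\mu$ changes neither $\mathcal A$ nor $\lambda$.

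*Theorem 5:* With step 3′, $\Delta_n$ decreases to zero for every channel and every starting point. If $N=1$, then for almost every channel we have $\lambda>0$, there are at most $M^2$ active users, and

$$\Delta_{n+1}\le\Big(1-\frac{\lambda}{16M^2}+o(1)\Big)\Delta_n\qquad\text{as }n\to\infty. \tag{19}$$

*Proof:* Since $D_i\preceq Z^{-1/2}H_i^\dagger S_iH_iZ^{-1/2}$, we have $p\le k_n$. Lemma 3 with $\gamma=1/k_n$ gives

$$R(\alpha^{(n)})\ge\log\Big(1+\frac{\delta}{4k_n}\Big) \tag{20}$$

when $\alpha^{(n)}=1/(2k_n)$. Otherwise $1/K>1/(2k_n)$, and (20) follows from (8). As $k_n\le KN$, (9) and (20) imply that $\Delta_n$ decreases to zero.

Appendix III shows that, for almost every channel with $N=1$, the claims about $\lambda$ and $\mathcal A$ hold, $k_n\le M^2$ for large $n$, and $\delta\ge(\lambda/4-o(1))\Delta_n$ along the iterates. Substituting into (20) gives (19). □

No universal fixed step has such a rate bound. If an inactive user $i$ starts with positive power, then $q_i^{(n)}\ge(1-\alpha)^nq_i^{(0)}$, and (22) in Appendix III gives

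$$\Delta_n\ge(\mu-v_i)\,q_i^{(0)}(1-\alpha)^n.$$

A universal fixed step therefore has a convergence factor no better than $1-O(1/K)$, however few users are active.

## VIII. Complexity Analysis

Changing the step adds no matrix operations, and the count in step 3′ is a by-product of water-filling. The cost of an iteration remains linear in $K$, as in [1].

The proofs of Theorems 1 and 2 also bound the number of iterations. The function $\psi(x)=4M/x-2\log x$ is convex, with $-\psi'(x)=(4M+2x)/x^2$. While the gap is positive, (10) therefore gives $\psi(\Delta_{n+1})\ge\psi(\Delta_n)+\eta$. For $0<\epsilon<\Delta_0$, it follows that $\Delta_n\le\epsilon$ once

$$n\ge\frac1\eta\Big(\frac{4M}\epsilon+2\log\frac{\Delta_0}\epsilon\Big). \tag{21}$$

For the usual initialization $Q_i^{(0)}=\frac P{KN}I$, every feasible $Q_i$ satisfies $Q_i\preceq KN\,Q_i^{(0)}$. Hence $\Delta_0\le M\log(KN)$, and (21) is independent of the channel and the power.

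In particular, from this initialization, a channel-independent number of iterations with step $1/K$ reaches the region in Theorem 2b). Any prescribed $\alpha<2/K$ can be used from then on, for all antenna numbers. Note that $\eta$ vanishes as $\alpha$ approaches $\gamma$: we do not claim that the largest convergent steps are the fastest.

## IX. Numerical Values

The table evaluates (2) and (13) to three decimals. Steps strictly below an entry in the last three rows, and at most one, are universal in the case indicated.

| $K$ | 3 | 4 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| Step of [1] | 0.333 | 0.250 | 0.200 | 0.100 | 0.020 |
| Exact threshold, $N=1$ | 1.500 | 1.000 | 0.833 | 0.400 | 0.080 |
| Exact threshold, $\min(M,N)=2$ | 0.667 | 0.500 | 0.400 | 0.200 | 0.040 |
| $\alpha_K$, any $M,N$ | 0.583 | 0.454 | 0.371 | 0.193 | 0.040 |

For $M,N\ge3$, the unresolved steps lie between the last two rows. Expanding (13) gives $\alpha_K=2/K-2/(3K^2)+O(K^{-3})$, so the relative width of this interval is about $1/(3K)$.

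## X. Conclusion

We determined exactly which fixed steps make sum power iterative water-filling converge on all channels when $K,M\ge2$ and $\min(K,M,N)\le2$. The threshold is about $4/K$ for single-antenna receivers and $2/K$ otherwise. We also identified all dimensions for which averaging can be omitted, and gave a variable step whose asymptotic rate bound, on almost every channel with single-antenna receivers, is unaffected by inactive users. For $K,M,N\ge3$, it remains open whether the steps in $[\alpha_K,2/K)$ converge from starting points far from capacity.

## Appendix I
## Proof of the Gap Inequality

In this appendix, we prove (9). Let $Q^*$ be optimal, and put

$$X_i^*=Z^{-1/2}H_i^\dagger Q_i^*H_iZ^{-1/2},\qquad X=\sum_iX_i,\qquad X^*=\sum_iX_i^*.$$

Then $I-X=Z^{-1}$ and $\log|X^*+Z^{-1}|=\Delta$. For $0\le t<1$, the point $(1-t)Q+tQ^*$ is feasible in (5). Using (4),

$$\delta\ge\sum_i\log|I-tX_i+tX_i^*|\ge\sum_i\log|I-tX_i|+\sum_i\log|I+tX_i^*|.$$

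For $U,V\succeq0$, (4) also gives $|I+U+V|\le|I+U||I+V|$. If $U+V\prec I$, it gives $|I-U-V|\le|I-U||I-V|$ as well. Applying these repeatedly,

$$\delta\ge\log|I-tX|+\log|I+t(X^*+Z^{-1})|-\log|I+tZ^{-1}|.$$

Now $I-tX=(1-t)I+tZ^{-1}\succeq(1-t)(I+tZ^{-1})$, so the first and third terms together are at least $M\log(1-t)$.

Minkowski's inequality states that $|U+V|^{1/M}\ge|U|^{1/M}+|V|^{1/M}$ for positive semidefinite $M\times M$ matrices [17, Th. 7.8.21]. It bounds the second term below by $M\log(1+t\rho)$, where $\rho=e^{\Delta/M}$. Choosing $t=(\rho-1)/(2\rho)$ yields

$$\delta\ge M\log\frac{(1+\rho)^2}{4\rho}=2M\log\cosh\frac\Delta{2M}.$$

Finally, $\tanh u\ge u/(1+u)\ge u/(1+x)$ for $0\le u\le x$. Integration gives $\log\cosh x\ge x^2/(2+2x)$, and (9) follows.

## Appendix II
## The Limit of Monotone Ascent

We show that every step $\alpha\in(\alpha_K,1)$ decreases the sum rate at some point of some channel. Take $P=1$ and $M=N=m+1$ with $m\ge2$. For all users, let

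$$H_i=\operatorname{diag}(\sqrt\rho,\sqrt\theta,\dots,\sqrt\theta),\qquad Q_i=\operatorname{diag}(1/K,0,\dots,0),$$

where $\rho>0$ and

$$\frac1\theta=\frac1\rho+\frac{K-1}K-\frac1{Km}.$$

The water level is then exactly the floor $1/\rho+(K-1)/K$ of the first mode. Hence $S_i=\operatorname{diag}\big(0,\frac1{Km},\dots,\frac1{Km}\big)$ and

$$R(\alpha)=\log\Big(1-\frac{\alpha\rho}{1+\rho}\Big)+m\log\Big(1+\frac{\alpha\theta}m\Big).$$

As $\rho,m\to\infty$, this tends to $\log(1-\alpha)+K\alpha/(K-1)$, which is negative for $\alpha>\alpha_K$.

## Appendix III
## Linear Rate of the Alternative Algorithm

Here $N=1$. The bound $M^2$ on the number of active users is known; see [18]. The rate estimate follows the error-bound approach of Luo and Tseng [19].

The pairs $(hh^\dagger,1)$, $h\in\mathbb C^M$, span a real space of dimension $M^2+1$. A nonzero polynomial vanishes only on a null set. Therefore, for almost every channel, any collection of at most $M^2+1$ of the pairs $(h_ih_i^\dagger,1)$ is linearly independent.

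The pairs of the active users lie in the hyperplane $\{(Y,t):\operatorname{Tr}(Z_*^{-1}Y)=\mu t\}$, on which $Y$ determines $t$. There are thus at most $M^2$ active users, and their matrices $h_ih_i^\dagger$ are linearly independent. The matrix defining $\lambda$ is the Gram matrix of $Z_*^{-1/2}h_ih_i^\dagger Z_*^{-1/2}/\mu$, $i\in\mathcal A$, and has unit diagonal. Hence $0<\lambda\le1$.

Let $q^*$ be optimal. It is supported on $\mathcal A$ and has total power $P$. For feasible $q$, put $E=Z_*^{-1/2}(Z-Z_*)Z_*^{-1/2}$. Then $\Delta=-\log|I+E|$ and $-\operatorname{Tr}E=\mu P-\sum_iv_iq_i$, so

$$\Delta\ge\sum_{i\notin\mathcal A}(\mu-v_i)q_i+\big(\operatorname{Tr}E-\log|I+E|\big). \tag{22}$$

Both terms are nonnegative. As $\Delta\to0$, it follows that $q_i=O(\Delta)$ for $i\notin\mathcal A$, and that $\|E\|_F^2\le(2+o(1))\Delta$. The inactive users contribute only $O(\Delta)$ to $E$, and therefore

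$$\lambda\mu^2\sum_{i\in\mathcal A}(q_i-q_i^*)^2\le(2+o(1))\Delta.$$

In particular, $q\to q^*$.

Set $e_i=(h_i^\dagger Z^{-1}h_i)(q_i^*-q_i)$. The preceding estimates give $\sum_ie_i^2\le(2/\lambda+o(1))\Delta$, and concavity of $f$ gives $\sum_ie_i\ge\Delta$. Using $(1-t)q+tq^*$ in (5), with $t=\lambda/2$, we obtain

$$\delta\ge\sum_i\log(1+te_i)\ge t\Delta-\Big(\frac{t^2}\lambda+o(1)\Big)\Delta=\Big(\frac\lambda4-o(1)\Big)\Delta.$$

It remains to bound $k_n$. By (8), $\delta=0$ at $q^*$, so uniqueness gives $S(q^*)=q^*$. By continuity, the matrices $W_i=Z+(S_i-q_i)h_ih_i^\dagger$ converge to $Z_*$ along the iterates. The optimality conditions for (5) allow $S_i>0$ only if $i$ maximizes $h_i^\dagger W_i^{-1}h_i$, and these quantities converge to $v_i$. For large $n$, only active users receive water, and so $k_n\le M^2$.
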